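\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\BB}{\mathscr{B}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TS}{\mathcal{TSMVIP}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Levitin-Polyak well-posedness and single-valuedness of tilted split multivalued variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a split variational inequality governed by a Hausdorff continuous, convex-valued mapping can be Levitin-Polyak well-posed under all linear perturbations and still be genuinely multivalued. We prove that this is possible if and only if the underlying Hilbert space is infinite-dimensional. The main step is a partition of Hilbert space into closed convex sets, with diameters between $1$ and $2$, such that the set containing a point depends on that point uniformly continuously in the Hausdorff metric. No such partition is H\"older continuous of order greater than $1/2$. Monotonicity is not assumed.
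\end{abstract}

\noindent\textbf{Keywords:} Continuous decompositions, Multivalued variational inequalities, Split inverse problems, Well-posedness

\noindent\textbf{2020 MSC classification:} 49K40, 49J40, 47H04, 52A07, 54B15

%=====================================================================
\section{Introduction}\label{Sec:1}

Well-posedness expresses the requirement that approximate solutions of a problem be close to exact ones. For minimization problems it was formalized by Tykhonov \cite{Ty}. Levitin and Polyak \cite{LP} allowed the approximate solutions to violate the constraints slightly, and Zolezzi \cite{Zo} allowed the problem itself to be perturbed. The most basic perturbations are the linear ones, also called \emph{tilts}. They underlie Robinson's strong regularity \cite{Ro} and the tilt stability of Poliquin and Rockafellar \cite{PR}.

Split variational inequalities are due to Censor et al. \cite{CGR}, and their Levitin-Polyak (LP) well-posedness by perturbations was characterized by Hu and Fang \cite{HF}. Dey and Reich \cite{DR} extended this theory to multivalued mappings. Let $C\subset\HH_1$ and $Q\subset\HH_2$ be nonempty closed convex sets in real Hilbert spaces, let $f:\HH_1\to\RR$ and $g:\HH_2\to\RR$, let $\BB_i:\HH_i\to2^{\HH_i}$, and let $A:\HH_1\to\HH_2$ be bounded and linear. Their \emph{split multivalued variational inequality problem} asks for a pair $(x^*,y^*)$ such that, for some $u^*\in\BB_1(x^*)$ and $v^*\in\BB_2(y^*)$,
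\begin{equation}\label{SMVI}
\begin{cases}
x^*\in C,\ y^*\in Q,\ y^*=Ax^*;\\
\langle u^*,x^*-x\rangle+f(x^*)-f(x)\le0\quad\forall x\in C;\\
\langle v^*,y^*-y\rangle+g(y^*)-g(y)\le0\quad\forall y\in Q.
\end{cases}\tag{SMVIP}
\end{equation}
They obtained metric characterizations of LP well-posedness for parametric families of such problems, the mappings $\BB_i$ being weakly compact-valued and Hausdorff continuous.

These characterizations do not tell us how much multivaluedness a well-posed family can accommodate. Every additional element of $\BB_1(x)$ is another opportunity for $x$ to be a solution, whereas well-posedness demands uniqueness for every parameter. This leads to the following question, which does not seem to have been considered.

\begin{quote}
\emph{Suppose that $\BB_1$ is Hausdorff continuous, with weakly compact and convex values, and that the family obtained by tilting the first inequality in \eqref{SMVI} is LP well-posed. Must $\BB_1$ be single-valued at the solutions?}
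\end{quote}

Components orthogonal to $C-C$ do not affect the problem and are disregarded here. Without convexity of the values, the complex square root is a counterexample (Example \ref{Ex:1}). For monotone mappings the answer is positive, by Kenderov's theorem \cite{Ke} that a monotone mapping is single-valued wherever it is lower semicontinuous.

We show that the answer is positive if $\dim\HH_1<\infty$ (Theorem \ref{Thm:compact}) and negative in every infinite-dimensional Hilbert space (Theorem \ref{Thm:main}). In the counterexample, $\BB_1$ is Lipschitz and nowhere single-valued, and the well-posedness is uniform in the parameter. For unconstrained problems with $f=0$, on the other hand, a linear error bound forces single-valuedness in any dimension. So does an error bound of order greater than $1/2$ when $\BB_1$ is Lipschitz (Theorem \ref{Thm:rate}).

The negative answer rests on a geometric result (Theorem \ref{Thm:partition}): \emph{an infinite-dimensional Hilbert space has a uniformly continuous partition into bounded closed convex sets, none of which is a point.} The closest earlier results we know are as follows. Roberts \cite{Rb} proved that no upper semicontinuous collection of arcs fills the plane, and Jones \cite{Jo}, building on ideas of Roberts and Dyer, treated $\RR^n$. Theorem \ref{Thm:compact} is an obstruction of this classical kind. The space $\ell_2$ is continuously filled by arcs, being homeomorphic to $\ell_2\times[0,1]$ (see \cite{To}), but a homeomorphism gives no control of convexity. Convex tilings were constructed by Klee \cite{Kl} in $\ell_1(\Gamma)$, and by Preiss \cite{Pr} and De Bernardi et al. \cite{DRS} in Hilbert spaces. However, a bounded member of a continuous convex partition has empty interior, so these tilings do not provide such partitions.

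The plan of the paper is the following. Section \ref{Sec:2} recalls the tools we need, and Section \ref{Sec:3} sets up the tilted problem. The positive results are proved in Section \ref{Sec:4}. The partition is constructed in Section \ref{Sec:5} and applied in Section \ref{Sec:6}. Section \ref{Sec:7} is devoted to special cases.

%=====================================================================
\section{Preliminaries}\label{Sec:2}

We write $H(\cdot,\cdot)$ for the Hausdorff metric. A mapping with nonempty, closed and bounded values is \emph{$H$-continuous} if it is continuous with respect to this metric. Such a mapping is lower semicontinuous and locally bounded, and its graph is closed. We use four known theorems.

\begin{theorem}[Michael \cite{Mi}]\label{Thm:Michael}
A lower semicontinuous mapping from a metric space into the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph.
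\end{theorem}

\begin{theorem}[Bohnenblust and Karlin \cite{BK}]\label{Thm:BK}
Let $K$ be a nonempty compact convex subset of a Banach space. If $\Gamma:K\to2^K$ has nonempty convex values and a closed graph, then $p\in\Gamma(p)$ for some $p\in K$.
\end{theorem}

\begin{theorem}[Ekeland \cite{Ek}]\label{Thm:Ekeland}
Let $h$ be a continuous real function on a complete metric space $(M,d)$, and suppose that $\sup h\le h(x_0)+1$. For each $\rho>0$, there is $x\in M$ with $d(x,x_0)\le\rho$ and $h(x')\le h(x)+d(x',x)/\rho$ for all $x'\in M$.
\end{theorem}

\begin{theorem}[Toru\'nczyk \cite{To}]\label{Thm:Tor}
If $M$ is a retract of a separable Hilbert space, then $M\times\ell_2$ is homeomorphic to $\ell_2$.
\end{theorem}

\begin{definition}
A map $F$ between subsets of normed spaces is said to be \emph{tame} if for every $\eta>0$, there is $L$ such that $\|F(x)-F(x')\|\le\eta+L\|x-x'\|$ for all $x,x'$.
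\end{definition}

\begin{remark}\label{Rem:tame}
Tame maps are uniformly continuous. Lipschitz maps and bounded uniformly continuous maps are tame, and so are sums, compositions and finite tuples of tame maps. Let $F$ be a tame map between closed subsets of separable Hilbert spaces, and let $U$ be a probability space. By Minkowski's inequality, $F^U(x):=F\circ x$ defines a tame map between the corresponding sets of square-integrable functions on $U$.
\end{remark}

%=====================================================================
\section{Tilted Split Multivalued Variational Inequality Problem (TSMVIP)}\label{Sec:3}

We call the data of \eqref{SMVI} \emph{standard} if they satisfy the assumptions of \cite{DR}: the functions $f$ and $g$ are continuous, and the mappings $\BB_1$ and $\BB_2$ are $H$-continuous with nonempty weakly compact values.

For $p\in\HH_1$, let $S_p$ be the solution set of \eqref{SMVI} with $f$ replaced by $f-\langle p,\cdot\rangle$. We denote the family of all these problems by $\TS$. It is the parametric problem of \cite[Section 5]{DR} with parameter space $\HH_1$, $\varphi(x,p)=f(x)-\langle p,x\rangle$ and $\psi(y,p)=g(y)$. For $\delta,\epsilon>0$, its approximate solution set $S_p(\delta,\epsilon)$ consists of the pairs $(z,w)$ for which there are $p'\in\HH_1$, $u\in\BB_1(z)$ and $v\in\BB_2(w)$ with
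\begin{equation}\label{approx}
\begin{cases}
\|p'-p\|\le\delta,\ d(z,C)\le\epsilon,\ d(w,Q)\le\epsilon,\ \|w-Az\|\le\epsilon;\\
\langle u-p',z-x\rangle+f(z)-f(x)\le\epsilon\quad\forall x\in C;\\
\langle v,w-y\rangle+g(w)-g(y)\le\epsilon\quad\forall y\in Q.
\end{cases}
\end{equation}

\begin{definition}[\cite{DR}]
The $\TS$ is \emph{LP well-posed} if each $S_p$ has exactly one element, and $(z_n,w_n)$ converges to this element whenever $(z_n,w_n)\in S_p(\delta_n,\epsilon_n)$ and $\delta_n,\epsilon_n\to0$.
\end{definition}

Equivalently, for each $p$, we have $S_p\ne\emptyset$ and $\diam S_p(\delta,\epsilon)\to0$ as $\delta,\epsilon\to0$ \cite[Section 6]{DR}. In this case we write $S_p=\{(s(p),As(p))\}$.

\begin{definition}
The mapping $\BB_1$ is said to be \emph{essentially single-valued} at $x$ if $\BB_1(x)-\BB_1(x)$ is orthogonal to $C-C$.
\end{definition}

If $C$ lies in no closed hyperplane, this simply means that $\BB_1(x)$ is a singleton.

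Let $D$ be the set of those $x\in C$ for which $Ax$ belongs to $Q$ and solves the second inequality in \eqref{SMVI}. Solution sets of problems with standard data are closed \cite[Section 3]{DR}. Applying this with $\BB_1=\{0\}$ and $f=0$, we see that $D$ is closed. For $x\in C$, put
\[
T(x):=\{\xi\in\HH_1:\langle\xi,x'-x\rangle\le f(x')-f(x)\ \ \forall x'\in C\}.
\]
The mapping $T$ has convex, possibly empty, values and a closed graph.

\begin{lemma}\label{Lem:s}
Let the data be standard and let the $\TS$ be LP well-posed. Then
\begin{equation}\label{fibre}
s(p)=x\iff x\in D\ \text{ and }\ p\in\BB_1(x)+T(x).
\end{equation}
Moreover, $\|s(p')-s(p)\|\le\diam S_p(\delta,\delta)$ whenever $\|p'-p\|\le\delta$. In particular, $s$ is continuous.
\end{lemma}

\begin{proof}
The tilted first inequality says that $p-u^*\in T(x^*)$, which gives \eqref{fibre}. The estimate holds because $S_p\cup S_{p'}\subset S_p(\delta,\delta)$.
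\end{proof}

%=====================================================================
\section{Single-valuedness for the well-posed $\TS$}\label{Sec:4}

\begin{theorem}\label{Thm:compact}
Let the data be standard, let $\BB_1$ be convex-valued and let the $\TS$ be LP well-posed. Let $x^*\in s(\HH_1)$, and suppose that for some $r>0$, the set
\begin{equation}\label{diffs}
\bigcup_{\|x-x^*\|<r}\big(\BB_1(x)-\BB_1(x)\big)
\end{equation}
is relatively compact in norm. Then $\BB_1$ is essentially single-valued at $x^*$. In particular, if $\dim\HH_1<\infty$, then $\BB_1$ is essentially single-valued at every point of $s(\HH_1)$.
\end{theorem}

\begin{proof}
The closed convex hull $K$ of \eqref{diffs} is compact and contains $0$. Fix $b^*\in\BB_1(x^*)$ and $p_0\in\BB_1(x^*)+T(x^*)$, so that $s(p_0)=x^*$. By Theorem \ref{Thm:Michael}, $\BB_1$ has a continuous selection $b$ with $b(x^*)=b^*$. Let $\lambda(x):=\max\{0,1-\|x-x^*\|/r\}$. For $p\in p_0+K$ and $x=s(p)$, define
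\[
\Gamma(p):=\{p_0+\lambda(x)(u-b(x)):u\in\BB_1(x),\ p-u\in T(x)\}.
\]
This is a convex subset of $p_0+K$, and it is nonempty by \eqref{fibre}.

We claim that the graph of $\Gamma$ is closed. Let $p_n\to p$, so that $x_n:=s(p_n)\to x:=s(p)$, and let $y_n=p_0+\lambda(x_n)(u_n-b(x_n))\in\Gamma(p_n)$ converge to $y$. If $\lambda(x)>0$, then $\{u_n\}$ converges, and $y\in\Gamma(p)$ because $\BB_1$ and $T$ have closed graphs. If $\lambda(x)=0$, then $y=p_0\in\Gamma(p)$ because $\{u_n-b(x_n)\}$ is bounded.

Theorem \ref{Thm:BK} now yields a point $p\in\Gamma(p)$. With $x=s(p)$ and the corresponding $u$, we have
\[
p_0=\big[(1-\lambda(x))u+\lambda(x)b(x)\big]+(p-u)\in\BB_1(x)+T(x).
\]
Hence $x=s(p_0)=x^*$ by \eqref{fibre}. Thus $\lambda(x)=1$ and $p_0\in b^*+T(x^*)$. We have shown that
\[
\BB_1(x^*)+T(x^*)\subset b^*+T(x^*)\quad\forall b^*\in\BB_1(x^*).
\]
Consequently, $e+T(x^*)\subset T(x^*)$ for each $e\in\BB_1(x^*)-\BB_1(x^*)$. Choose $\xi\in T(x^*)$. Since $\xi\pm ne\in T(x^*)$ for all $n\in\mathbb N$, we obtain $\langle e,x'-x^*\rangle=0$ for all $x'\in C$, as required. The last assertion follows from the local boundedness of $\BB_1$.
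\end{proof}

\begin{example}\label{Ex:1}
Let $\HH_2=\{0\}$ and $f=g=0$.
\begin{enumerate}
\item Convexity is needed. On $C=\HH_1=\mathbb C$, let $\BB_1(x)=\{u:u^2=x\}$. Then $H(\BB_1(x),\BB_1(x'))\le|x-x'|^{1/2}$, and the $\TS$ is LP well-posed with $s(p)=p^2$.
\item Upper semicontinuity cannot replace $H$-continuity. On $C=\HH_1=\RR$, the subdifferential $\BB_1$ of $x^2/2+|x|$ gives an LP well-posed family, and $\BB_1(0)=[-1,1]$.
\item The word ``essentially'' is needed. Take $C=\RR\times\{0\}\subset\RR^2$ and $\BB_1(x)=x+\{0\}\times[0,1]$.
\end{enumerate}
\end{example}

Compactness can be replaced by a rate of convergence.

\begin{theorem}\label{Thm:rate}
Let the data be standard, with $C=\HH_1$ and $f=0$. Let $\BB_1$ be convex-valued and let the $\TS$ be LP well-posed. Suppose that for some $\gamma\in(1/2,1]$ and all $p,x\in\HH_1$,
\begin{align}
\diam S_p(\delta,\delta)&=O(\delta^\gamma)&&\text{as }\delta\to0,\label{rate1}\\
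H(\BB_1(x'),\BB_1(x))&=o(\|x'-x\|^{1/\gamma-1})&&\text{as }x'\to x.\label{rate2}
\end{align}
Then $\BB_1(x)$ is a singleton for every $x\in s(\HH_1)$. Condition \eqref{rate2} holds automatically if $\gamma=1$ or if $\BB_1$ is locally Lipschitz.
\end{theorem}

\begin{proof}
Here $T(x)=\{0\}$. Suppose to the contrary that $\BB_1(x_0)$ is not a singleton for some $x_0\in D$. Choose a unit vector $e$ such that the continuous functions
\[
h(x):=\max_{u\in\BB_1(x)}\langle u,e\rangle,\qquad k(x):=\min_{u\in\BB_1(x)}\langle u,e\rangle
\]
differ at $x_0$. Choose $r>0$ so that $k<h\le h(x_0)+1$ on the complete space $D_0:=\{x\in D:\|x-x_0\|\le r\}$. By Theorem \ref{Thm:Ekeland}, there is $x\in D_0$ with $\|x-x_0\|\le r/2$ and
\begin{equation}\label{ek}
h(x')\le h(x)+(2/r)\|x'-x\|\quad\forall x'\in D_0.
\end{equation}
Let $h(x)$ and $k(x)$ be attained at $u^+$ and $u^-$, respectively. For $t>0$, put
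\[
p_t:=u^++t(u^+-u^-),\quad x_t:=s(p_t),\quad d_t:=\|x_t-x\|,\quad H_t:=H(\BB_1(x_t),\BB_1(x)).
\]
Since $s(u^+)=x$, we have $d_t\to0$ and $H_t\to0$ as $t\to0$. Since $p_t\in\BB_1(x_t)$, we also have $h(x_t)\ge h(x)+t(h(x)-k(x))$. Thus \eqref{ek} gives a constant $c>0$ such that $d_t\ge ct$ for all small $t$.

Now choose $u_t\in\BB_1(x_t)$ with $\|u_t-u^-\|\le H_t$. By convexity, $\BB_1(x_t)$ contains the point
\begin{equation}\label{cross}
p_t':=\frac{p_t+tu_t}{1+t}=u^++\frac{t}{1+t}(u_t-u^-).
\end{equation}
Hence $s(p_t')=x_t$ and $\|p_t'-u^+\|\le tH_t\le d_tH_t/c$. Lemma \ref{Lem:s} and \eqref{rate1}, applied at $u^+$, give $d_t=O((d_tH_t)^\gamma)$. In other words, $d_t^{1/\gamma-1}=O(H_t)$, which contradicts \eqref{rate2}.
\end{proof}

%=====================================================================
\section{A continuous partition of Hilbert space into convex sets}\label{Sec:5}

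In this section all Hilbert spaces are separable. All probability spaces are finite or countable products of copies of $[0,1]$ and of finite sets, each with the uniform measure.

Let $\Omega$ be such a space, let $Y=\RR\oplus Y'$ be a Hilbert space with norm $|\cdot|$, and let $\LL=L^2(\Omega;Y)$. The first coordinate of $q\in\LL$ is denoted by $q^0\in L^2(\Omega)$.

\begin{definition}
A \emph{box} in $\LL$ is a pair $\sigma=(a,v)\in\LL\oplus\LL$ with $v^0=1$ and $|v|\le2$ a.e. With it we associate the set
\[
[\sigma]:=\{a+tv:t\in L^2(\Omega),\ 0\le t\le1\text{ a.e.}\}\subset\LL.
\]
\end{definition}

If $q=a+tv$, then $t=q^0-a^0$. It follows that the relation $q\in[\sigma]$ is closed in $(q,\sigma)$. The set $[\sigma]$ is closed and convex, and its diameter is $\|v\|\in[1,2]$. Moreover,
\begin{equation}\label{box}
H([\sigma],[\sigma'])\le\sqrt2\,\|\sigma-\sigma'\|,\qquad\text{and}\qquad
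[\sigma]\cap[\sigma']\ne\emptyset\ \Longrightarrow\ \|\sigma-\sigma'\|\le6.
\end{equation}
The implication holds because its hypothesis gives $\|a-a'\|\le4$, while always $\|v-v'\|\le4$.

\begin{theorem}\label{Thm:partition}
There are an infinite-dimensional space $\LL=L^2(\Omega;Y)$ and a closed set $\FF$ of boxes in $\LL$ with the following properties. For every $q\in\LL$, there is exactly one $\Phi(q)\in\FF$ with $q\in[\Phi(q)]$, and the map $\Phi:\LL\to\FF$ is uniformly continuous.
\end{theorem}

We start from the family of all unit intervals in $\RR$. We then repeatedly enlarge the space and discard boxes, so that two remaining boxes which meet are closer and closer to each other. The following property allows the process to continue.

\begin{definition}\label{Def:steer}
A nonempty closed set $\FF$ of boxes in $\LL$ is said to be \emph{steerable} if for every $\epsilon>0$, there are a Hilbert space $Z$, a bounded uniformly continuous map $\ell:\FF\to Z$ and a tame map $R:\LL\times Z\to\FF$ such that
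\begin{enumerate}
\item[(S1)] $q\in[R(q,\xi)]$ for all $q\in\LL$ and $\xi\in Z$;
\item[(S2)] $\|R(q,\ell(\sigma))-\sigma\|\le\epsilon$ for all $\sigma\in\FF$ and $q\in[\sigma]$.
\end{enumerate}
A \emph{section} of $\FF$ is a tame map $\Phi:\LL\to\FF$ with $q\in[\Phi(q)]$ for all $q$. It is \emph{$\epsilon$-coherent} if $\|\Phi(q')-\Phi(q)\|\le\epsilon$ whenever $q'\in[\Phi(q)]$.
\end{definition}

We think of $\ell(\sigma)$ as a label which recovers $\sigma$ from any point of $[\sigma]$. Labels may be taken to be unit vectors. Indeed, if $\|\ell\|\le b$, replace $\ell$ by $(\ell/b,(1-\|\ell\|^2/b^2)^{1/2})\in Z\oplus\RR$, and replace $R$ by $(q,(\xi,r))\mapsto R(q,b\xi)$.

We use two operations on sets of boxes. For a probability space $U$, let
\[
\FF^U:=\{\sigma\in L^2(U;\LL\oplus\LL):\sigma(\omega)\in\FF\text{ a.e.}\}.
\]
This is a closed set of boxes in $L^2(U;\LL)=L^2(U\times\Omega;Y)$, and $q\in[\sigma]$ if and only if $q(\omega)\in[\sigma(\omega)]$ a.e.

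Next, let $W$ be a Hilbert space and let $0<\kappa\le1$. Suppose that $|v|\le2-\kappa$ a.e. for all $(a,v)\in\FF$. Then
\[
\FF\oplus_\kappa W:=\{((a,b),(v,w)):(a,v)\in\FF,\ b,w\in L^2(\Omega;W),\ |w|\le\kappa\text{ a.e.}\}
\]
is a closed set of boxes in $L^2(\Omega;Y\oplus W)$.

\begin{lemma}\label{Lem:perm}
The set $\FF_0=\{(a,1):a\in\RR\}$ of boxes in $\RR$, where $\Omega$ is a point, is steerable. If $\FF$ is steerable, then so are $\FF^U$ and $\FF\oplus_\kappa W$.
\end{lemma}

\begin{proof}
Let $\vartheta:\RR\to[0,1]$ be Lipschitz, with $\vartheta(\sin t)=t$ for $t\in[0,1]$. For $\FF_0$, take
\[
\ell(a,1)=(\cos a,\sin a),\qquad R(q,\xi)=\big(q-\vartheta(\bar\xi_1\sin q-\bar\xi_2\cos q),\,1\big),
\]
where $\bar\xi$ is the projection of $\xi\in\RR^2$ onto the unit disc. Then (S1) is clear and (S2) holds with no error.

For $\FF^U$, take $\ell^U$ and $R^U$ as in Remark \ref{Rem:tame}.

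For $\FF\oplus_\kappa W$, give the box $((a,b),(v,w))$ the label $(\ell(a,v),w)$. To a point $(q,z)$ and a label $(\xi,w)$, assign the box $((\tilde a,z-t\bar w),(\tilde v,\bar w))$. Here $(\tilde a,\tilde v)=R(q,\xi)$, $t=q^0-\tilde a^0$, and $\bar w$ is the pointwise projection of $w$ onto the ball of radius $\kappa$. This assignment satisfies (S1). It is tame because $(t,\bar w)\mapsto t\bar w$ is Lipschitz on pointwise bounded sets. In (S2) we have $\bar w=w$ and $z-tw-b=(\tilde a^0-a^0)w$, so the error is at most $2\epsilon$.
\end{proof}

Our next tool selects the last unit of mass of a sequence in a Lipschitz manner. It uses infinite dimensionality in the spirit of the Lipschitz retraction of a ball onto its sphere \cite{BS}. Let $E$ be a Hilbert space. For $z=(z_n)_{n\ge1}\in\ell_2(E)$, put
\[
m_0:=1,\qquad m_n:=\min\Big\{1,\sum_{j\ge n}\|z_j\|^2\Big\}\ \ (n\ge1),\qquad\mu_n(z):=m_n-m_{n+1}\ \ (n\ge0).
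\]
Let $n(z)$ be the least $n\ge0$ with $\sum_{j>n}\|z_j\|^2\le1$. Then $\mu(z)$ is a probability vector, and
\begin{equation}\label{mu}
\mu_n(z)=0\ \ (n<n(z)),\qquad\mu_n(z)=\|z_n\|^2\ \ (n>n(z)),\qquad\mu_n(z)\le\|z_n\|^2\ \ (n\ge1).
\end{equation}

\begin{lemma}\label{Lem:mu}
For all $z,z'\in\ell_2(E)$, we have $\|\mu(z)-\mu(z')\|_{\ell_1}\le12\|z-z'\|$.
\end{lemma}

\begin{proof}
Let $d=\|z-z'\|$ and assume that $k:=n(z)\ge n(z')$. Since both vectors have sum $1$, their distance is $2\sum_n(\mu_n(z)-\mu_n(z'))_+$. The terms with $n<k$ vanish. The term with $n=k$ is at most $4d$, because each $m_n$ is $2$-Lipschitz. By \eqref{mu} and the Cauchy-Schwarz inequality, the remaining terms add up to at most $\sum_{n>k}\|z_n-z_n'\|(\|z_n\|+\|z_n'\|)\le2d$.
\end{proof}

The next lemma provides a map $\psi$ which reads a label from a point. Starting from any point, a sufficiently long straight move overwrites this label with a prescribed one.

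\begin{lemma}\label{Lem:write}
Let $\Omega$ be a probability space, let $Z$ be a Hilbert space with unit sphere $S_Z$, and let $V=\ell_2(\RR\oplus Z)$. There are an $18$-Lipschitz map $\psi:L^2(\Omega;V)\to Z$ and a uniformly continuous map $N:L^2(\Omega;V)\times S_Z\to V$ with $|N|\le2$ such that
\[
\|\psi(z+\tau N(z,\xi))-\xi\|\le6/\|\tau\|
\]
for all $z\in L^2(\Omega;V)$, all $\xi\in S_Z$ and all $\tau\in L^2(\Omega)$ with $\|\tau\|\ge2$.
\end{lemma}

\begin{proof}
Identify $L^2(\Omega;V)$ with $\ell_2(E)$, where $E=L^2(\Omega;\RR\oplus Z)$. For $x=(\alpha,\zeta)\in E\setminus\{0\}$, let
\[
\lambda(x):=\frac{2}{\|x\|^2}\int_\Omega\alpha\zeta\in Z,
\]
and let $\lambda(0):=0$. The map $\lambda$ is bounded by $1$, is homogeneous of degree $0$ and is $3$-Lipschitz on the unit sphere. Hence
\begin{equation}\label{lam}
\|\lambda(x)-\lambda(x')\|\le6\|x-x'\|/\|x\|\qquad(x\ne0).
\end{equation}
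Also, $\lambda(\tau\cdot(1,\xi))=\xi$ for $\tau\ne0$ and $\xi\in S_Z$. Define
\[
\psi(z):=\sum_{n\ge1}\mu_n(z)\lambda(z_n),\qquad
\nu_n(z):=(\mu_{n-1}(z)+\mu_n(z))^{1/2},\qquad
N(z,\xi):=\big(\nu_n(z)(1,\xi)\big)_{n\ge1}.
\]
By Lemma \ref{Lem:mu}, \eqref{mu} and \eqref{lam},
\[
\|\psi(z)-\psi(z')\|\le12\|z-z'\|+6\sum_{n\ge1}\mu_n(z)^{1/2}\|z_n-z_n'\|\le18\|z-z'\|.
\]
We have $\sum_n\nu_n^2\le2$ and $\sum_n(\nu_n(z)-\nu_n(z'))^2\le2\|\mu(z)-\mu(z')\|_{\ell_1}$. Thus $|N|\le2$ and $N$ is uniformly continuous.

Now let $z'=z+\tau N(z,\xi)$, $k=n(z)$ and $\nu_n=\nu_n(z)$. By \eqref{mu}, we have $\sum_{n>k}\nu_n^2\ge1$, and $\|z_n\|\le\nu_n$ for $n>k$. Therefore
\[
\sum_{n>k}\|z_n'\|^2\ge(\sqrt2\,\|\tau\|-1)^2\sum_{n>k}\nu_n^2>1,
\]
so $n(z')>k$. Hence the probability vector $\mu(z')$ is supported on indices $n>k$ with $z_n'\ne0$. For such an index we have $\nu_n>0$, and \eqref{lam} with $x=\nu_n\tau\cdot(1,\xi)$ gives $\|\lambda(z_n')-\xi\|\le6/\|\tau\|$. Averaging with the weights $\mu_n(z')$ completes the proof.
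\end{proof}

From now on, $U=[0,1]^{\mathbb N}$, and $\PP$ is its product measure. The following lemma is a uniformly continuous relative of Fryszkowski's continuous version of Lyapunov's theorem \cite{Fr}.

\begin{lemma}\label{Lem:sample}
Let $0<\beta<1$ and $\eta>0$. To each $c\in L^2(U)$ one can assign a measurable set $G(c)\subset U$ with
\[
\PP(G(c))=\beta,\qquad\Big|\int_{G(c)}c-\beta\int_Uc\Big|\le\eta,
\]
in such a way that the map $c\mapsto1_{G(c)}\in L^2(U)$ is uniformly continuous.
\end{lemma}

\begin{proof}
Let $\mathbb E_n$ be the conditional expectation given the first $n$ coordinates, with $\mathbb E_0c=\int_Uc$. The sequence $z_n:=(\mathbb E_nc-\mathbb E_{n-1}c)/\eta$ is an element of $\ell_2(L^2(U))$ which is a Lipschitz function of $c$. Put
\[
G(c):=\{\omega\in U:\omega_{n+1}\le\beta^{\mu_n(z)}\ \ \forall n\ge0\}.
\]
Then $\PP(G(c))=\prod_n\beta^{\mu_n(z)}=\beta$. Let $k=n(z)$. By \eqref{mu}, the set $G(c)$ does not depend on the first $k$ coordinates, so $\int_{G(c)}\mathbb E_kc=\beta\int_Uc$. By the definition of $k$, we have $\|c-\mathbb E_kc\|\le\eta$, and the inequality follows. Finally,
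\[
\PP(G(c)\triangle G(c'))\le\sum_n|\beta^{\mu_n(z)}-\beta^{\mu_n(z')}|\le|\ln\beta|\,\|\mu(z)-\mu(z')\|_{\ell_1},
\]
and Lemma \ref{Lem:mu} applies.
\end{proof}

The refinement has two steps. In the first step we read labels at many widely separated scales. As we move inside a box, at all scales but one the label has either hardly changed or already been overwritten with a correct one.

\begin{lemma}\label{Lem:step1}
Let $0<\epsilon<1$, and let $\FF$ be a steerable set of boxes $(a,v)$, all of which satisfy $|v|\le2-\epsilon$ a.e. Then there are a finite probability space $J$ and a Hilbert space $W$ such that $\FF^J\oplus_\epsilon W$ has a $4\epsilon$-coherent section.
\end{lemma}

\begin{proof}
Let $Z$, $\ell$ and $R$ correspond to $\epsilon$ in Definition \ref{Def:steer}, with $\ell(\FF)\subset S_Z$. Let $J=\{1,\dots,M\}$, where $36/M\le\epsilon^2$. Choose $0<\rho\le1/2$ such that
\begin{equation}\label{rho}
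\|q-q'\|\le2\sqrt M\rho,\quad\|\xi-\xi'\|\le36\rho\quad\Longrightarrow\quad\|R(q,\xi)-R(q',\xi')\|\le\epsilon.
\end{equation}
Let $V$, $\psi$ and $N$ be given by Lemma \ref{Lem:write} for $Z$ and the probability space $J\times\Omega$. Put
\[
W:=V^M,\qquad\alpha:=\epsilon/(2\sqrt M),\qquad L_j:=\rho^{-2j}\quad(j\in J).
\]
A point of $L^2(J\times\Omega;Y\oplus W)$ is a pair $(q,z)$. Here $q=(q_j)_{j\in J}\in L^2(J;\LL)$, and $z=(z_1,\dots,z_M)$ with each $z_j\in L^2(J\times\Omega;V)$. Define
\[
\tilde z_j:=L_jz_j/\alpha,\qquad\sigma_j:=R(q_j,\psi(\tilde z_j)),\qquad w_j:=\alpha N(\tilde z_j,\ell(\sigma_j)).
\]
Then $\sigma=(a,v):=(\sigma_j)_{j\in J}$ belongs to $\FF^J$, and $q\in[\sigma]$. We regard $w=(w_1,\dots,w_M)$ as a constant $W$-valued function; note that $|w|\le\epsilon$. With $t=q^0-a^0$, put
\[
\Phi(q,z):=((a,b),(v,w)),\qquad b:=z-tw.
\]
By Remark \ref{Rem:tame}, $\Phi$ is a section of $\FF^J\oplus_\epsilon W$.

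Let $(q',z')\in[\Phi(q,z)]$, and mark with primes the objects associated with this point. There is $\tau\in L^2(J\times\Omega)$ with $q'=q+\tau v$ and $z'=z+\tau w$. In particular,
\[
q_j'\in[\sigma_j],\qquad\|q_j'-q_j\|\le2\sqrt M\|\tau\|,\qquad\tilde z_j'=\tilde z_j+L_j\tau N(\tilde z_j,\ell(\sigma_j)).
\]
For each $j$, there are three cases.
\begin{enumerate}
\item If $L_j\|\tau\|\le\rho$, then $\|q_j'-q_j\|\le2\sqrt M\rho$ and $\|\psi(\tilde z_j')-\psi(\tilde z_j)\|\le36\rho$. By \eqref{rho}, $\|\sigma_j'-\sigma_j\|\le\epsilon$.
\item If $L_j\|\tau\|\ge1/\rho$, then $\|\psi(\tilde z_j')-\ell(\sigma_j)\|\le6\rho$ by Lemma \ref{Lem:write}. By \eqref{rho} and (S2), both $\sigma_j'$ and $\sigma_j$ are within $\epsilon$ of $R(q_j',\ell(\sigma_j))$. Hence $\|\sigma_j'-\sigma_j\|\le2\epsilon$.
\item The case $\rho<L_j\|\tau\|<1/\rho$ occurs for at most one $j$. Since $q_j'\in[\sigma_j]\cap[\sigma_j']$, \eqref{box} gives $\|\sigma_j'-\sigma_j\|\le6$.
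\end{enumerate}
Averaging over $J$, we obtain $\|\sigma'-\sigma\|^2\le4\epsilon^2+36/M\le5\epsilon^2$. Moreover, $\|w'-w\|\le2\epsilon$. Also $\|b'-b\|\le2\epsilon$, because both $b$ and $b'$ are within $\epsilon$ of $z'$. Thus $\|\Phi(q',z')-\Phi(q,z)\|^2\le13\epsilon^2$, and the proof is complete.
\end{proof}

In the second step we keep only the boxes which agree, on average, with a coherent section. Gluing functions along the sets $\{\omega_1\le\theta\}$, as we do below, is a standard device for spaces of measurable functions (see \cite{BP}).

\begin{lemma}\label{Lem:step2}
Let $\GG$ be a steerable set of boxes in $\LL$ with an $\epsilon$-coherent section $\Phi$, where $\epsilon>0$. Then there is a steerable set $\FF'\subset\GG^U$ such that $\Phi^U$ is a section of $\FF'$ and
\[
\|\sigma-\Phi^U(q)\|\le2\epsilon\qquad\forall\sigma\in\FF',\ q\in[\sigma].
\]
\end{lemma}

\begin{proof}
For $\sigma\in\GG$, let
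\[
\Delta(\sigma):=\sup_{q\in[\sigma]}\|\Phi(q)-\sigma\|,\qquad c(\sigma):=(\Delta(\sigma)^2-\epsilon^2)_+.
\]
By \eqref{box} and the uniform continuity of $\Phi$, both functions are bounded and uniformly continuous. Coherence means that $c\circ\Phi=0$. Define
\[
I(\sigma):=\int_Uc(\sigma(\omega))\,d\omega,\qquad\FF':=\{\sigma\in\GG^U:I(\sigma)\le\epsilon^2\}.
\]
This set is closed and contains the range of $\Phi^U$. If $\sigma\in\FF'$ and $q\in[\sigma]$, then
\[
\|\sigma-\Phi^U(q)\|^2\le\int_U\Delta(\sigma(\omega))^2\,d\omega\le2\epsilon^2.
\]

It remains to show that $\FF'$ is steerable. Let $\epsilon'>0$. Choose $\beta\in(0,1)$ with $6\sqrt\beta\le\epsilon'/2$, put $\eta=\beta\epsilon^2/3$, and let $G$ be given by Lemma \ref{Lem:sample}. Choose $0<\epsilon''\le\epsilon'/2$ so that $c$ changes by at most $\eta$ over distances not exceeding $\epsilon''$. Let $Z$, $\ell$ and $R$ correspond to $\GG$ and $\epsilon''$ in Definition \ref{Def:steer}. For $q\in L^2(U;\LL)$ and $\xi\in L^2(U;Z)$, put
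\[
\tilde\sigma:=R^U(q,\xi),\qquad
\theta:=\min\Big\{1,\frac{(I(\tilde\sigma)-\epsilon^2-\eta)_+}{\eta}\Big\},\qquad
G^*:=G(c\circ\tilde\sigma)\cup\{\omega:\omega_1\le\theta\},
\]
and define
\[
R'(q,\xi):=1_{G^*}\Phi^U(q)+1_{U\setminus G^*}\tilde\sigma\in\GG^U.
\]

We first check that $R'(q,\xi)\in\FF'$. If $\theta=1$, then $I(R'(q,\xi))=0$. Otherwise $I(\tilde\sigma)<\epsilon^2+2\eta$, and Lemma \ref{Lem:sample} gives
\[
I(R'(q,\xi))\le\int_{U\setminus G(c\circ\tilde\sigma)}c\circ\tilde\sigma\le(1-\beta)(\epsilon^2+2\eta)+\eta\le\epsilon^2.
\]

For almost every $\omega$, the point $q(\omega)$ lies in both $[\Phi(q(\omega))]$ and $[\tilde\sigma(\omega)]$. This gives (S1) and, by \eqref{box},
\begin{equation}\label{six}
\|\Phi(q(\omega))-\tilde\sigma(\omega)\|\le6\quad\text{a.e.}
\end{equation}
Consequently, for any two arguments $(q_1,\xi_1)$ and $(q_2,\xi_2)$,
\[
\|R'(q_1,\xi_1)-R'(q_2,\xi_2)\|\le\|\Phi^U(q_1)-\Phi^U(q_2)\|+\|\tilde\sigma_1-\tilde\sigma_2\|+6\|1_{G_1^*}-1_{G_2^*}\|.
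\]
By Remark \ref{Rem:tame}, $c\circ\tilde\sigma\in L^2(U)$ and $\theta$ are uniformly continuous functions of $(q,\xi)$. Hence so is $1_{G^*}\in L^2(U)$, and $R'$ is tame.

Finally, let $\sigma\in\FF'$, $q\in[\sigma]$ and $\xi=\ell^U(\sigma)$. Then $\|\tilde\sigma(\omega)-\sigma(\omega)\|\le\epsilon''$ a.e., so $I(\tilde\sigma)\le\epsilon^2+\eta$. Thus $\theta=0$ and $\PP(G^*)=\beta$. Using \eqref{six}, we get
\[
\|R'(q,\xi)-\sigma\|\le6\sqrt\beta+\epsilon''\le\epsilon'.
\]
This is (S2) for the label map $\ell^U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:partition}]
Let $\epsilon_k=2^{-k}$. Starting from $\FF_0$, we construct steerable sets $\FF_k$ whose boxes satisfy $|v|\le2-\epsilon_k$. Suppose that $\FF_{k-1}$ is given. By Lemmas \ref{Lem:perm} and \ref{Lem:step1}, some set $\FF_{k-1}^{J_k}\oplus_{\epsilon_k}W_k$ is steerable and has a $4\epsilon_k$-coherent section. Let $U_k=U\times J_k$. Lemma \ref{Lem:step2} yields a steerable set
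\begin{equation}\label{nest}
\FF_k\subset\big(\FF_{k-1}^{J_k}\oplus_{\epsilon_k}W_k\big)^U=\FF_{k-1}^{U_k}\oplus_{\epsilon_k}W_k
\end{equation}
and a section $\Phi_k$ of $\FF_k$ such that
\begin{equation}\label{close}
\|\sigma-\Phi_k(q)\|\le8\epsilon_k\qquad\forall\sigma\in\FF_k,\ q\in[\sigma].
\end{equation}
The boxes of $\FF_k$ lie in $L^2(U_1\times\dots\times U_k;Y_k)$, where $Y_k=\RR\oplus W_1\oplus\dots\oplus W_k$. They satisfy $|v|\le2-\epsilon_{k-1}+\epsilon_k=2-\epsilon_k$.

Now let $\Omega=\prod_{k\ge1}U_k$, $Y=\RR\oplus W_1\oplus W_2\oplus\cdots$ and $\LL=L^2(\Omega;Y)$. Write $\Omega^{>k}=\prod_{j>k}U_j$, and let $q^{\le k}$ and $q^{>k}$ be the components of $q\in\LL$ in $Y_k$ and $Y_k^\perp$. Let $\widehat\FF_k$ be the set of all $(a,v)\in\LL\oplus\LL$ such that
\begin{itemize}
\item $(a^{\le k},v^{\le k})\in\FF_k^{\Omega^{>k}}$;
\item for each $j>k$, the $W_j$-component of $v$ has norm at most $\epsilon_j$ a.e.
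\end{itemize}
Each $\widehat\FF_k$ is a closed set of boxes in $\LL$, and $\widehat\FF_{k+1}\subset\widehat\FF_k$ by \eqref{nest}. A section of $\widehat\FF_k$ is given by
\[
\widehat\Phi_k(q):=((a,q^{>k}),(v,0)),\qquad\text{where }(a,v)=\Phi_k^{\Omega^{>k}}(q^{\le k}).
\]
If $\sigma=(a,v)\in\widehat\FF_k$ and $q\in[\sigma]$, then $\|q^{>k}-a^{>k}\|\le\|v^{>k}\|\le\epsilon_k$. Applying \eqref{close} at almost every point of $\Omega^{>k}$, we conclude that
\begin{equation}\label{ten}
\|\sigma-\widehat\Phi_k(q)\|\le10\epsilon_k.
\end{equation}

For a fixed $q$, the sets $\{\sigma\in\widehat\FF_k:q\in[\sigma]\}$ are nonempty, closed and decreasing, and their diameters tend to $0$ by \eqref{ten}. By Cantor's intersection theorem, the closed set $\FF:=\bigcap_k\widehat\FF_k$ contains exactly one box $\Phi(q)$ with $q\in[\Phi(q)]$. By \eqref{ten}, $\Phi$ is the uniform limit of the uniformly continuous maps $\widehat\Phi_k$. The theorem is proved.
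\end{proof}

%=====================================================================
\section{Characterization of finite dimension by well-posedness}\label{Sec:6}

\begin{theorem}\label{Thm:main}
Let $\HH$ be an infinite-dimensional real Hilbert space. Let $\HH_1=\HH_2=C=Q=\HH$, let $f=g=0$, and let $A$ be the identity.
\begin{enumerate}
\item[(a)] There are mappings $\BB_1,\BB_2:\HH\to2^\HH$, Lipschitz in the Hausdorff metric, all of whose values are weakly compact convex sets with diameters in $[1,2]$, such that the $\TS$ is LP well-posed. Moreover,
\[
\sup_{p\in\HH}\diam S_p(\delta,\epsilon)\to0\quad\text{as }(\delta,\epsilon)\to(0,0).
\]
\item[(b)] There is an $H$-continuous mapping $\BB:\HH\to2^\HH$, with values of the same kind, such that for every $p\in\HH$, the inclusion $p\in\BB(x)$ has a unique solution, which depends continuously on $p$. Thus the $\TS$ with $\BB_1=\BB$ and $\BB_2=\{0\}$ is LP well-posed.
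\end{enumerate}
\end{theorem}

\begin{proof}
Let $\LL$, $\FF$ and $\Phi$ be as in Theorem \ref{Thm:partition}. Write $\HH=\LL\oplus\HH'$ with $\HH'$ infinite-dimensional, and fix a unitary operator $\Lambda:\HH\to\LL\oplus\LL\oplus\HH'$.

(a) Let $\pi$ be the metric projection of $\LL$ onto the closed convex set $\{v:v^0=1,\ |v|\le2\text{ a.e.}\}$. Let $e\in\HH$ be a unit vector, and let $E$ be the closed set $\Lambda^{-1}(\FF\times\HH')$. Define
\[
\BB_1(x):=[(a,\pi v)]\times\{x'\}\quad\text{if }\Lambda x=(a,v,x'),\qquad
\BB_2(y):=\{(d(y,E)+r)e:0\le r\le1\}.
\]
Their values are as required, and both mappings are $\sqrt2$-Lipschitz by \eqref{box}. Note that $0\in\BB_2(y)$ if and only if $y\in E$.

For $p=(q,x')\in\LL\oplus\HH'$, put $s(p):=\Lambda^{-1}(\Phi(q),x')$. By Theorem \ref{Thm:partition}, the map $s$ is uniformly continuous, with modulus of continuity $\varpi$, say, and
\begin{equation}\label{inv}
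x\in E\ \text{ and }\ p\in\BB_1(x)\iff x=s(p).
\end{equation}
Hence $S_p=\{(s(p),s(p))\}$.

Let $(z,w)\in S_p(\delta,\epsilon)$. A linear functional which is bounded above on $\HH$ vanishes. Therefore \eqref{approx} gives $p'\in\BB_1(z)$ for some $p'$ with $\|p'-p\|\le\delta$, as well as $w\in E$ and $\|w-z\|\le\epsilon$. Choose $p''\in\BB_1(w)$ with $\|p''-p'\|\le2\epsilon$. Then $w=s(p'')$ by \eqref{inv}, and so
\[
\|w-s(p)\|\le\varpi(\delta+2\epsilon),\qquad\|z-s(p)\|\le\epsilon+\varpi(\delta+2\epsilon).
\]
These bounds do not depend on $p$, which proves (a).

(b) The map $(a,v)\mapsto\Phi(a)$ is a retraction of $\LL\oplus\LL$ onto $\FF$, because $a\in[(a,v)]$ for every box $(a,v)$. Write $\HH'=\ell_2\oplus\HH''$. By Theorem \ref{Thm:Tor}, the space $E\cong\FF\times\ell_2\times\HH''$ is homeomorphic to $\ell_2\times\HH''$, and hence to $\HH$. Let $h:\HH\to E$ be a homeomorphism, and put $\BB:=\BB_1\circ h$, with $\BB_1$ as in (a). By \eqref{inv}, we have $p\in\BB(x)$ if and only if $x=h^{-1}(s(p))$. For the mappings $\BB$ and $\{0\}$, the conditions \eqref{approx} read
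\[
z=h^{-1}(s(p')),\qquad\|p'-p\|\le\delta,\qquad\|w-z\|\le\epsilon.
\]
LP well-posedness now follows from the continuity of $h^{-1}\circ s$.
\end{proof}

Theorems \ref{Thm:compact} and \ref{Thm:main} answer the question raised in Section \ref{Sec:1}.

\begin{corollary}
For a real Hilbert space $\HH_1$, the following statements are equivalent:
\begin{enumerate}
\item $\HH_1$ is finite-dimensional;
\item whenever the data are standard, $\BB_1$ is convex-valued and the $\TS$ is LP well-posed, the mapping $\BB_1$ is essentially single-valued at every point of $s(\HH_1)$;
\item under the same hypotheses, $\BB_1$ is essentially single-valued at some point of $\HH_1$.
\end{enumerate}
\end{corollary}

\begin{example}
The two inequalities may also be tilted independently. Let $\BB$ be as in Theorem \ref{Thm:main}(b), let $\HH_1=C=\HH\oplus\HH$ and $\HH_2=Q=\HH$, and let $\Theta:\HH\to\HH_1$ be unitary. Put
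\[
f=g=0,\qquad A(x_1,x_2)=x_2,\qquad\BB_1(x_1,x_2)=\Theta\BB(x_1),\qquad\BB_2=\BB.
\]
An $\epsilon$-approximate solution $(z,w)$ for the tilts $(p_1,p_2)\in\HH_1\times\HH_2$ is characterized by
\[
z_1=\BB^{-1}(\Theta^{-1}p_1),\qquad w=\BB^{-1}(p_2),\qquad\|z_2-w\|\le\epsilon.
\]
Hence the family with parameter space $\HH_1\times\HH_2$ is LP well-posed in the sense of \cite{DR}, although neither mapping is single-valued at any point.
\end{example}

%=====================================================================
\section{Some special cases}\label{Sec:7}

\begin{enumerate}
\item\textbf{Multivalued mixed variational inequalities.} If $\HH_2=\{0\}$, then \eqref{SMVI} is the multivalued mixed variational inequality whose well-posedness was studied by Ceng and Yao \cite{CY}. Theorems \ref{Thm:compact} and \ref{Thm:main}(b) show that the same dichotomy holds for this problem.

\item\textbf{Mappings with a fixed uncertainty set.} Let $\BB_1(x)=F(x)+K$, where $F$ is continuous and single-valued, and $K$ is nonempty, compact and convex. By Theorem \ref{Thm:compact}, in any dimension, the $\TS$ can be LP well-posed only if $K-K$ is orthogonal to $C-C$.

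\item\textbf{Convex partitions.} Consider a partition of a Hilbert space $\HH$ into bounded closed convex sets, and let $F(p)$ be the member containing $p$. If $\dim\HH=\infty$, then $F$ can be uniformly continuous with no member a singleton: take $F(q,x')=[\Phi(q)]\times\{x'\}$.

However, if $H(F(p'),F(p))=o(\|p'-p\|^{1/2})$ as $p'\to p$ for every $p$, then all members are singletons. Indeed, suppose that a member has width $c>0$ in the direction of a unit vector $e$. Let $u^+$ and $u^-$ maximize and minimize $\langle\cdot,e\rangle$ on it, and put $p_t=u^++t(u^+-u^-)$ and $H_t=H(F(p_t),F(u^+))$. Then $ct\le H_t\to0$. As in \eqref{cross}, the set $F(p_t)$ contains a point within $tH_t$ of $u^+$. Hence $H_t=o((tH_t)^{1/2})$, that is, $H_t=o(t)$, which is a contradiction.
\end{enumerate}

\begin{remark}
Two refinements are not decided here. The sets in Theorem \ref{Thm:partition} are weakly compact, as assumed in \cite{DR}, but they are not norm compact, and we do not know whether they can be replaced by segments. We also do not know whether the convergence in Theorem \ref{Thm:main}(a) can have a H\"older rate. By Theorem \ref{Thm:rate}, the exponent of such a rate cannot exceed $1/2$.
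\end{remark}

%=====================================================================
\end{document}
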